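# The Price of Separating Planarization from Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum planarizing $k$-augmentation problem asks for the fewest edge deletions and insertions that make a graph planar and $k$-connected. The obvious alternative is to take a maximum planar subgraph and to augment it afterwards. We determine how much this separation can cost. For $k=2$ the worst-case ratio is exactly 4, and for $k=3$ it is at most 14. For $k=4$ and $k=5$ it is unbounded, even on planar inputs that can be augmented. We then ask the same question for polytopes. For $k=1$, the planar $k$-connected spanning subgraph polytope is the intersection of the planar subgraph polytope and the $k$-connected spanning subgraph polytope. For $k=2$ this intersection has integrality gap $\Omega(n)$ on $n$ nodes, even if all valid inequalities with coefficients of one sign are added. We introduce Kuratowski cut inequalities, which have coefficients of both signs. They include a large class of facets, and they reduce the gap of the minimum planarizing 2-augmentation problem to at most 6.

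## 1 Introduction

Drawing algorithms often require their input to be both planar and sufficiently connected. Other graphs must be edited first, and the two requirements work against each other: deleting edges helps planarity, while inserting edges helps connectivity.

Graphs are simple unless stated otherwise. We identify graphs on a fixed set $V$ of $n$ nodes with their edge sets. The *skewness* $\operatorname{sk}(G)$ is the least number of deletions that make $G$ planar. For a planar graph $P$, the *planar $k$-augmentation problem* asks for the least number $\operatorname{aug}_k(P)$ of insertions that give a planar $k$-connected graph. The *minimum planarizing $k$-augmentation problem* of Jünger and Mutzel [JM95] allows both operations. Its optimum is
$$\operatorname{opt}_k(G)=\min\{|G\setminus H|+|H\setminus G| : H \text{ planar and $k$-connected on } V\}.$$
The *maximum planar biconnected subgraph problem* is the variant for $k=2$ that allows only deletions.

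Kant and Bodlaender showed that computing $\operatorname{aug}_2$ is NP-hard and gave a 2-approximation. They also gave a $5/4$-approximation of $\operatorname{aug}_3$ for biconnected inputs [KB91]. A ratio of $5/3$ for $\operatorname{aug}_2$, claimed in [FM98], was refuted in [GMZ09]; see [DKM26] for a recent account. Akitaya et al. proved hardness for higher connectivities [ADD+25]. These approximation guarantees compare a solution with planar *supergraphs* of the input. We know of no earlier guarantee against $\operatorname{opt}_2$ or $\operatorname{opt}_3$.

Mutzel [Mut95] formulated all three problems over one polytope, which was also studied by De Simone and Jünger [DJ96]. She proved that it inherits the facets of the planar subgraph polytope [JM96] and the node-cut inequalities from network design [Sto92]. She also compared $\operatorname{opt}_2(G)$ with the *two-step method*, which takes a maximum planar subgraph $P$ of $G$ and pays $\operatorname{sk}(G)+\operatorname{aug}_k(P)$. The costs agreed on ten of her twelve instances, and the largest ratio was $5/2$.

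This raises the question: *how much can be lost by treating planarity and connectivity separately?* A bound is not obvious. The first step ignores connectivity, and one badly placed edge can force a linear number of cut nodes to be repaired individually. For the two-step method we obtain the following answer.

| $k$ | 1 | 2 | 3 | 4, 5 |
|---|---|---|---|---|
| worst-case ratio | 1 | exactly 4 | at most 14 | $\Omega(n)$ |

The upper bounds rest on a stability property. For $k\le3$, a planar graph that is close to some planar $k$-connected graph is also close to a planar $k$-connected supergraph of itself.

For polytopes, separation is harmless when $k=1$ but costly when $k=2$. Even complete descriptions of the two parent polytopes leave a linear gap for each of the three problems. We give a class of inequalities that makes the gap constant for the two problems that allow insertions.

Sections 2 and 3 prove the stability property for $k=2$ and $k=3$. Section 4 contains the polyhedral results. Section 5 gives the algorithm and its guarantees, and Section 6 gives the worst-case instances.

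## 2 Blocks and Biconnectivity

Let $n\ge3$. A *block* of a graph is an isolated node, a bridge, or a maximal biconnected subgraph. For a block $B$, let $c(B)$ be the number of cut nodes of the graph that lie in $B$, and let $I(B)$ be the set of its other nodes. We call $B$ an *end block* if $c(B)\le1$. The blocks and cut nodes form a forest in which cut nodes have degree at least two. Hence
$$\sum_{B:\,c(B)\ge1}(c(B)-2)\le0. \tag{1}$$
We often use the fact that gluing two planar graphs along an edge preserves planarity.

**Definition 1.** Choose an end block in each component of a planar graph $P$ as its *root*. Every other block $B$ has a parent block, which it meets in a cut node $u(B)$. Such a block is *closed* if $B+u(B)w$ is nonplanar for every other cut node $w$ in $B$. Let $\beta(P)$ be the number of roots and closed blocks.

Every end block is a root or closed. A bridge joining two cut nodes is neither.

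The next lemma climbs from an end block as far as planarity permits, in the manner of [KB91].

**Lemma 1.** *A planar graph $P$ can be augmented to a planar biconnected graph with at most $\beta(P)$ edges, in polynomial time.*

*Proof.* During the construction, a root need not remain an end block. Suppose a component has several blocks. Take an end block $B_1$ other than its root, let $B_2,B_3,\dots$ be its successive ancestors, and put $v_j=u(B_j)$. Let $t\ge2$ be smallest such that $B_t$ is the root or $B_t+v_{t-1}v_t$ is nonplanar. Join a neighbor $a$ of $v_1$ in $B_1$ to a neighbor $b$ of $v_{t-1}$ in $B_t$.

This merges $B_1,\dots,B_t$ into a block $B'$. It is planar, since it is a subgraph of the cycle $av_1\dots v_{t-1}b$ with the planar graphs $B_1$, $B_t$ and $B_j+v_{j-1}v_j$ ($1<j<t$) glued along its edges.

If $B_t$ was the root, let $B'$ be the root. Suppose $B_t$ was neither the root nor closed, so that $B_t+v_tw$ is planar for some cut node $w\ne v_t$. Then $w\ne v_{t-1}$, so $w$ is still a cut node. The same gluing shows that $B'+v_tw$ is planar, so $B'$ is not closed. No other block changes its status. As $B_1$ was closed, the number of closed blocks has decreased.

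In the end every component is a single block. If there are several, choose an edge, or the only node, of each. Link the chosen parts into a cycle, using one new edge per root. □

We now compare $\beta(P)$ with a graph that need not contain $P$. The first step is the usual count of end blocks [ET76].

**Theorem 2.** *Let $P$ and $H$ be planar graphs on $V$, with $H$ biconnected. Put $X=H\setminus P$ and $Y=P\setminus H$. Then $\operatorname{aug}_2(P)\le2|X|+|Y|$. An augmentation of at most this size can be found in polynomial time from $P$ alone.*

*Proof.* We may assume that $P$ is not biconnected, and we show $\beta(P)\le2|X|+|Y|$. Consider the roots and closed blocks. Say that $B$ has type 1 if an edge of $X$ has an end in $I(B)$. There are at most $2|X|$ such blocks. They include all end blocks, because $H$ is biconnected. The remaining blocks are therefore closed and biconnected. Give them type 2 if they contain an edge of $Y$, and type 3 otherwise.

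Let $B$ have type 3 and put $u=u(B)$. We claim that no edge of $H$ joins $u$ to a node $z\notin V(B)$. Otherwise, follow a path in $H-u$ from $z$ to its first node $w$ in $B$. Since $B\subseteq H$, the graph $H$ contains a subdivision of $B+uw$, which is thus planar. As $B$ is closed, $w\in I(B)$. So the last edge of the path lies in $X$, and $B$ has type 1, a contradiction.

Consequently, distinct blocks of type 3 have distinct nodes $u(B)$, and all edges of the parent block at $u(B)$ lie in $Y$.

Fix any block $B'$, and let $U$ consist of the nodes $u(B)$ of its children of type 3. This is a proper subset of $V(B')$. As $B'$ is connected, at least $|U|$ of its edges meet $U$. If $B'$ is biconnected and $U\neq\emptyset$, at least $|U|+1$ do, because all degrees are at least two and at least two edges leave $U$. Hence $|Y\cap B'|\ge|U|$, with strict inequality if $B'$ has type 2. Summing over $B'$ shows that at most $|Y|$ blocks have type 2 or 3. □

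## 3 Triconnected Components and Triconnectivity

Let $n\ge4$. Call a block *essential* unless it is a bridge joining two cut nodes.

**Lemma 3.** *Suppose $F$ is not biconnected and $F\cup X$ is triconnected. If $F$ has $m$ essential blocks, then $m\le2|X|$ and $\sum_{B\text{ essential}}c(B)\le2m$.*

*Proof.* The second inequality follows from (1). Let $B$ be essential with $c(B)\le2$. Then $I(B)$ and $V\setminus V(B)$ are nonempty. Deleting the cut nodes in $B$ leaves $F\cup X$ still $(3-c(B))$-connected. So at least $3-c(B)$ edges join these two sets, and all of them lie in $X$. Therefore $2|X|\ge\sum_{B\text{ essential}}(3-c(B))\ge m$. □

We recall the decomposition of a biconnected graph $P$ into a tree of triconnected components [HT73], which we call *pieces*. A piece is a cycle, a *bond* of at least three parallel edges, or *rigid*, that is, simple and triconnected. Each edge of $P$ is a *real* edge of exactly one piece. Adjacent pieces share a *virtual* edge, and no two cycles are adjacent. We root the tree at a rigid piece if there is one.

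A piece $\mu$ other than the root shares a *parent edge* $uv$ with its parent, and $u,v$ are its *poles*. Let $P_\mu$ be the graph formed by the real edges of $\mu$ and its descendants. The nodes of $P_\mu$ other than $u,v$ are its *inner nodes*. There is at least one, and all edges of $P$ at inner nodes lie in $P_\mu$. The graph $P_\mu+uv$ is biconnected. So is $P_\mu$, unless $\mu$ is a cycle.

**Definition 2.** Let $P$ be planar and biconnected. A rigid piece other than the root is *closed* if the two faces at its parent edge contain no other virtual edge. Let $\sigma(P)$ be the number of closed pieces plus the number of nodes of degree two.

**Lemma 4.** *A planar biconnected graph $P$ can be augmented to a planar triconnected graph with at most $\sigma(P)$ edges, in polynomial time.*

*Proof.* For a piece $\mu$ with poles $u,v$, let $\sigma(\mu)$ count the closed pieces in its subtree and the inner nodes of $P_\mu$ of degree two. Working upwards, we construct a plane triconnected graph $N_\mu$. It consists of $P_\mu$, a new node $r_\mu$, a facial triangle $uvr_\mu$, and at most $\sigma(\mu)$ further edges.

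We use the following operation. Let $M$ be a plane triconnected graph containing the parent edge $e=u'v'$ of a piece $\nu$. Let $w$ be a third node on a face at $e$. To *insert* $\nu$, draw $N_\nu$ in this face with $r_\nu=w$, leaving out its triangle. Then delete $e$, unless it belongs to $P_\nu$.

The result is triconnected. Indeed, delete a set $Z$ of at most two nodes. Every remaining inner node reaches $\{u',v',w\}\setminus Z$. If $Z$ contains no inner node, a path in $P_\nu$ replaces $e$. Otherwise $Z$ contains at most one node of $M$, and $M-Z-e$ is connected. In both cases the remaining nodes of $M$ stay connected to each other.

Write $r=r_\mu$. There are four cases.

*The piece $\mu$ is closed.* Put $r$ into a face at $uv$, and join it to $u$, $v$ and a third node of that face. This costs one further edge. Then insert the children one at a time.

*The piece $\mu$ is rigid and not closed.* Put $r$ into a face at $uv$ that contains another virtual edge $u'v'$, and join it to $u$ and $v$. Insert the corresponding child $\nu$ with $w=r$. The argument above applies, provided that $r$ still reaches a node of $\mu$ when $Z=\{u,v\}$. We may assume $u'\notin Z$. Then $N_\nu-v'-ru'$ contains a suitable path from $r$ to $u'$. Now insert the other children.

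*The piece $\mu$ is a bond.* Start with $N_\nu$ for one child $\nu$. Insert the other children at $uv$, in the face other than $uvr$, always keeping $uv$.

*The piece $\mu$ is a cycle.* Put $r$ inside it. Join $r$ to $u$, to $v$, and to each node of the cycle whose two edges are real. The latter nodes have degree two in $P$. For each child $\nu$, replace its parent edge by $N_\nu$ with $r_\nu=r$, omitting the triangle edges that are not in $P$.

This graph is plane, and deleting $r$ leaves it biconnected. So consider a set $Z$ of at most two nodes with $r\notin Z$. Inner nodes of the children reach $r$ or a node of the cycle. It therefore suffices to find three internally disjoint paths to $r$ from each node $y$ of the cycle that is not adjacent to $r$.

Such a node lies on the parent edge $yy'$ of a child $\nu$, and $P_\nu$ is biconnected. Let $o$ be an inner node of $P_\nu$ adjacent to $r$. There are paths in $P_\nu$ from $y$ to $o$ and to $y'$ that share only $y$. Extend the first by $or$. Extend the second along the cycle to a pole and then to $r$, passing through the children where necessary. The third path goes from $y$ in the opposite direction to the other pole and then to $r$. This completes the construction of $N_\mu$.

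If the root is rigid, we finish by inserting its children into it. Otherwise there is no rigid piece, so $P$ has a node $r$ of degree two, say with neighbors $u,v$. The graph $P-r+uv$ is biconnected and has no rigid piece either. Root it at the piece $\mu$ containing $uv$, and treat $uv$ as the parent edge. Then $N_\mu$ with $r_\mu=r$ contains $P$. The node $r$ pays for the edge $uv$. □

**Lemma 5.** *Let $P$ and $H$ be planar graphs on $V$, with $P$ biconnected and $H$ triconnected. Put $X=H\setminus P$ and $Y=P\setminus H$. Then $\sigma(P)\le8|X|+|Y|$.*

*Proof.* Let $F=P\cap H$. Call a real edge *absent* if it lies in $Y$. Call the parent edge of a piece $\nu$ *absent* if $F\cap P_\nu$ has no path between its poles. We distinguish three types of closed pieces $\mu$, with poles $u,v$.

*Type (a): an edge of $\mu$ other than $uv$ is absent.* We claim that, for every piece $\nu$ other than the root, $|Y\cap P_\nu|$ is at least the number of type (a) pieces in its subtree, plus one if its parent edge is absent. Indeed, if that edge is absent, the other absent edges of $\nu$ separate its poles in the rest of $\nu$. So there is at least one of them, and there are at least two if $\nu$ is rigid. The claim follows by induction. Hence at most $|Y|$ pieces have type (a).

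For any other closed piece, $F\cap P_\mu$ contains a subdivision $K$ of $\mu-uv$. It is biconnected, so it lies in an essential block $B$ of $F$.

*Type (b): all nodes of $B$ lie in $P_\mu$.* Then $F$ is not biconnected. Distinct pieces of this type have distinct blocks. For if $\mu'\ne\mu$ is not an ancestor of $\mu$, then $P_{\mu'}$ contains at most two nodes of $\mu$.

*Type (c): $B$ has a node outside $P_\mu$.* Then $B$ contains a $u$–$v$ path $Q$ whose interior is nonempty and lies outside $P_\mu$. Thus $K\cup Q\subseteq H$ is a subdivision of $\mu$. In an embedding of $H$, its faces correspond to those of $\mu$.

Take a shortest path in $H-\{u,v\}$ from the interior of $Q$ to $K-\{u,v\}$. It runs in a face $f$ of $K\cup Q$ incident with $Q$. Since $\mu$ is closed, the rest of the boundary of $f$ consists of real edges. So the path ends at a node $w$ of $\mu$ other than the poles. Let $g$ be its last edge.

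We claim that $g\notin B$. Otherwise $g$ is an edge of $P$ at $w$ that is not in $K$. It therefore lies in $P_\nu$ for a child $\nu$ with parent edge $ww'$. As $B$ is biconnected, $g$ starts a path in $B$ from $w$ to another node of $K\cup Q$, internally disjoint from $K\cup Q$. This path stays in $P_\nu$ and is drawn in $f$. No inner node of $P_\nu$ lies on the boundary of $f$, so the path ends at $w'$. Faces of a triconnected plane graph have no chords, so $ww'$ is an edge of the face of $\mu$ corresponding to $f$. This is impossible, since $\mu$ is closed.

Hence $w$ is an end of an edge of $X$, or a cut node of $F$ lying in $B$. Distinct pieces give distinct nodes $w$, since every node is a non-pole node of only one piece. Moreover, $w$ has degree at least three in $P$, while every node of degree two is an end of an edge of $X$. Altogether,
$$\sigma(P)\le|Y|+2|X|+\sum_{B\text{ essential}}(1+c(B)),$$
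where the sum is omitted if $F$ is biconnected. By Lemma 3 the sum is at most $6|X|$. □

**Theorem 6.** *Let $P$ and $H$ be planar graphs on $V$, with $H$ triconnected. Put $X=H\setminus P$ and $Y=P\setminus H$. Then $\operatorname{aug}_3(P)\le12|X|+|Y|$. An augmentation of at most this size can be found in polynomial time from $P$ alone.*

*Proof.* Roots and closed blocks are essential. So by Lemmas 1 and 3, we can make $P$ biconnected with a set $Z$ of at most $2|X|$ edges. By Lemmas 4 and 5, applied to $P\cup Z$, at most $8|X|+|Y|+|Z|$ further edges are needed. □

## 4 The Planar $k$-connected Subgraph Polytope

We follow the notation of [Mut95]. The polytopes $\mathcal{PLS}(G)$, $k\text{-}\mathcal{NCS}(G)$ and $k\text{-}\mathcal{NCPLS}(G)$ are the convex hulls of the incidence vectors $\chi^F$ of the spanning subgraphs $F$ of $G$ that are planar, $k$-connected, and both, respectively. We write $x(F)=\sum_{e\in F}x_e$, and $x(W:R)$ for the sum over the edges between disjoint node sets $W$ and $R$.

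The third polytope has the same integer points as the intersection of the first two. For $k=1$ more is true, by a matroid-style exchange.

**Theorem 7.** *For every graph $G$, we have $1\text{-}\mathcal{NCPLS}(G)=\mathcal{PLS}(G)\cap1\text{-}\mathcal{NCS}(G)$.*

*Proof.* Let $x$ be a rational point of the intersection. For some $N$ there are planar subgraphs $P_i$ and spanning trees $T_i$ with
$$Nx=\sum_{i=1}^N\chi^{P_i}\ge\sum_{i=1}^N\chi^{T_i}.$$
Choose them so that $\sum_i|P_i\cap T_i|$ is maximum. If some $P_i$ is disconnected, an edge $e\in T_i$ joins two of its components. By the inequality, $e\in P_j\setminus T_j$ for some $j$. Moving $e$ from $P_j$ to $P_i$ keeps both planar and increases the sum. So all $P_i$ are connected. The other inclusion is clear. □

Now let $k=2$. Mutzel showed that $2\text{-}\mathcal{NCPLS}(K_n)$ is full-dimensional [Mut95, Theorem 6], which we need only for $n\ge7$. It satisfies the *node-cut inequalities* $x(W:R)\ge1$, where $W$ and $R$ are nonempty and partition $V\setminus\{z\}$ for a node $z$.

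A *Kuratowski subgraph* is a subdivision of $K_5$ or $K_{3,3}$. Its *branch nodes* are those of degree at least three, and its *branch paths* are the subdivided edges.

**Definition 3.** Let $K$ be a Kuratowski subgraph of $K_n$, let $uv\in K$, and put $K^\circ=K-uv$. Partition $V\setminus\{u,v\}$ into $W$ and $R$, with $V(K)\subseteq W\cup\{u,v\}$ and $R\neq\emptyset$. The corresponding *Kuratowski cut inequality* is
$$x(K^\circ)-x(W:R)\le|K^\circ|-1. \tag{2}$$

**Theorem 8.** *Inequality (2) is valid for $2\text{-}\mathcal{NCPLS}(K_n)$. It defines a facet if $u$ and $v$ are branch nodes of $K$ and $|R|\ge2$.*

*Proof.* A biconnected graph with no edge between $W$ and $R$ has a $u$–$v$ path through $R$. If it also contains $K^\circ$, it is nonplanar. This proves validity.

Now assume the additional conditions. Let $a^Tx=a_0$ hold at all vertices of the polytope at which (2) is tight. We show that this equation is a multiple of (2).

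Let $e\in K^\circ$. Take a planar biconnected graph $M$ on $W\cup\{u,v\}$ containing $K-e$, and a planar biconnected graph $N$ on $R\cup\{u,v\}$ containing $uv$. Both $M\cup N$ and $(M\cup N)-uv$ are planar, biconnected and tight. Hence $a_{uv}=0$.

A triangulation on at least four nodes stays biconnected when an edge is deleted. For any other edge $f$ within $R\cup\{u,v\}$, take for $N$ a triangulation containing $uv$ and $f$. This gives $a_f=0$. In the same way, $a_f=0$ for an edge $f=yz\notin K$ within $W\cup\{u,v\}$, provided that $K-e+f$ is planar for some $e\in K^\circ$.

To find $e$, note the following property of $K_5$ and $K_{3,3}$. If an edge is deleted, every face of the resulting plane graph contains one of its ends. There are four cases.

- If $y$ or $z$ is not in $K$, any $e$ works.
- If $y$ and $z$ lie on a common branch path, take $e\in K^\circ$ outside the subpath between them. Then $f$ can be drawn along this subpath.
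- Suppose $y$ is an interior node of a branch path $Q$, and $z$ is not on $Q$. After deleting the interior of $Q$, the node $z$ shares a face with one end of $Q$. Let $e$ be the edge of $Q$ at $y$ that leads towards the other end.
- Otherwise $y$ and $z$ are branch nodes on the same side of $K_{3,3}$. Choose a branch node $b\notin\{u,v\}$ on the other side. Take $e$ on the branch path at $b$ that leads to neither $y$ nor $z$. Then $f$ can be drawn along the path from $y$ through $b$ to $z$.

The graphs $M\cup N$ now give $a^T\chi^{K^\circ-e}=a_0$ for all $e\in K^\circ$. So $a$ has a constant value $\lambda$ on $K^\circ$, and $a_0=\lambda(|K^\circ|-1)$.

Finally, let $w\in W$ and $r\in R$. By the property above, $K^\circ+wu$ or $K^\circ+wv$ is planar, say the former. Extend it to a triangulation on $W\cup\{u,v\}$. Along $wu$, draw a path from $w$ to $u$ that starts with $wr$ and has interior $R$. The result is planar, biconnected and tight. Hence $a_{wr}=-\lambda$. □

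We measure all three problems by the number of edits, $\|x-\chi^G\|_1$, which is an affine function on the unit cube. For planar augmentation we fix $x_e=1$ on $G$. For the maximum planar biconnected subgraph problem we fix $x_e=0$ outside $G$.

**Theorem 9.** *For each of the three problems with $k=2$, there are feasible instances with arbitrarily large $n$ that have the following properties.*

1. *The optimum is at least $(n-2)/8$.*
2. *The optimum over $\mathcal{PLS}(K_n)\cap2\text{-}\mathcal{NCS}(K_n)$ is at most 3. This remains true after adding all valid inequalities for $2\text{-}\mathcal{NCPLS}(K_n)$ whose coefficients all have one sign.*

*The instances for planar augmentation are disconnected.*

*Proof.* Suppose $x\in\mathcal{PLS}(K_n)$ dominates a convex combination of Hamiltonian cycles. Then $x\in2\text{-}\mathcal{NCS}(K_n)$, and $x$ satisfies every valid inequality $c^Tx\ge c_0$ with $c\ge0$. It also satisfies every valid inequality $c^Tx\le c_0$ with $c\ge0$, since every planar graph extends to a triangulation. So it suffices to find such points.

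For $m\ge3$, take triangles $T_1,\dots,T_m$ and nodes $u_1,\dots,u_{m+1}$. Join all nodes of $T_i$ to $u_i$ and $u_{i+1}$. Inequality (2) with $W=T_i$ shows that a planar biconnected graph omits one of the nine edges meeting $T_i$, or has a new edge leaving $T_i$. So at least $m/2$ edits are needed in both instances below.

For the two problems that allow deletions, identify $u_{m+1}$ with $u_1$. This gives a Hamiltonian graph $G$ with $n=4m$. Deleting the three edges between $u_i$ and $T_i$ makes it planar. The average $x$ of these $m$ planar graphs has $\|x-\chi^G\|_1=3$. It dominates the average of the Hamiltonian cycles $u_1T_1u_2T_2\dots$, which use each edge between a triangle and a node $u_i$ with frequency $1/3$.

For planar augmentation, keep the chain open and add an isolated node $r$, so that $n=4m+2$. Choose $t\in T_1$ and $t'\in T_m$. Let $x$ be 1 on $G$, let it be $1/2$ on $ru_1,rt,ru_{m+1},rt'$, and let it be 0 elsewhere. This is the average of the planar graphs $G+ru_1+rt$ and $G+ru_{m+1}+rt'$. It is also the average of the Hamiltonian graphs $G+ru_1+ru_{m+1}$ and $G+rt+rt'$. □

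Thus inequalities with both signs are necessary for a constant gap. For the problems that allow insertions, the inequalities (2) suffice.

**Theorem 10.** *Let $n\ge3$, and let $x\in\mathcal{PLS}(K_n)$ satisfy all node-cut and Kuratowski cut inequalities. Then every graph $G$ on $V$ satisfies*
$$\operatorname{opt}_2(G)\le6\,\|x-\chi^G\|_1 .$$
*If $x_e=1$ for all $e\in G$, then $\operatorname{aug}_2(G)\le4\,\|x-\chi^G\|_1$.*

*Proof.* Put $d=\sum_{e\in G}(1-x_e)$, $a=x(K_n\setminus G)$ and $s=\operatorname{sk}(G)$. Since $x$ is a convex combination of planar graphs, $s\le d$. Let $P$ be a maximum planar subgraph of $G$. We may assume that $P$ is not biconnected. For each block $B$ of $P$, put
$$t_B=x\big(I(B):V\setminus V(B)\big),\qquad \eta_B=\sum_{e\in B}(1-x_e).$$
The edges counted in $t_B$ are not in $P$. So $\sum t_B\le2(a+s)$, and clearly $\sum\eta_B\le d$.

For an end block, a node-cut inequality gives $t_B\ge1$. If $c(B)=1$, take its cut node as $z$. If $c(B)=0$, take $z$ on a side of the cut that has at least two nodes.

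Let $B$ be closed with exactly two cut nodes $u,v$. Then $B+uv$ contains a Kuratowski subgraph through $uv$. Inequality (2) with $W=I(B)$ gives $t_B+\eta_B\ge1$.

By (1), there are no more blocks with $c(B)\ge3$ than end blocks. Therefore
$$\operatorname{aug}_2(P)\le\beta(P)\le2\sum t_B+\sum\eta_B\le4(a+s)+d.$$
Adding $s$ gives at most $6(a+d)$. For the last statement, $s=d=0$ and $P=G$. □

## 5 Algorithm

Let $k\in\{2,3\}$ and $n>k$. The algorithm first deletes a set $S$ such that $P=G\setminus S$ is planar. If $P$ is not biconnected, it applies Lemma 1. For $k=3$ it then applies Lemma 4. Everything after the choice of $S$ takes polynomial time.

**Theorem 11.** *If $|S|\le\alpha\operatorname{sk}(G)$ with $\alpha\ge1$, the number of edits made by the algorithm is at most*
$$(3\alpha+1)\operatorname{opt}_2(G)\quad\text{for }k=2,\qquad(13\alpha+1)\operatorname{opt}_3(G)\quad\text{for }k=3.$$
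*In particular, the two-step method has ratio at most 4 and 14, respectively, for every choice of the maximum planar subgraph. For planar $G$ and $S=\emptyset$, the ratios are at most 2 and 12.*

*Proof.* Let $H$ be an optimum solution, and put $D=G\setminus H$ and $A=H\setminus G$. Then
$$\operatorname{sk}(G)\le|D|,\qquad H\setminus P\subseteq A\cup S,\qquad P\setminus H\subseteq D.$$
By Theorems 2 and 6, the total cost is at most $3|S|+2|A|+|D|$ for $k=2$, and at most $13|S|+12|A|+|D|$ for $k=3$. □

For $k=1$ the two-step method is optimal. A maximum planar subgraph has the same components as $G$, so neither step uses more edits than any solution must.

Theorem 11 transfers every approximation algorithm for skewness to the joint problem. For example, Kawarabayashi and Sidiropoulos approximate minimum planarization by node deletion within $O(n^\varepsilon)$ in polynomial time, for every fixed $\varepsilon>0$ [KS17]. On graphs of bounded degree, node and edge deletion differ by a constant factor. So on these graphs the same guarantee holds for $\operatorname{opt}_2$ and $\operatorname{opt}_3$.

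## 6 Worst-Case Instances

We first show that the factor 4 is exact and does not come from unlucky tie-breaking.

**Theorem 12.** *For every $d\ge2$ there is a biconnected graph $G$ with a unique maximum planar subgraph $P$, such that $\operatorname{opt}_2(G)\le d$ and $\operatorname{sk}(G)+\operatorname{aug}_2(P)\ge4d-4$.*

*Proof.* Let $B$ be the plane graph on the eight nodes $z,p,q,s,t,l,r,c$ with faces
$$lzs,\quad lzt,\quad csp,\quad cpr,\quad crq,\quad cqt,\quad lspr,\quad lrqt,\quad zsct.$$
Any two faces meet in a node, in an edge, or not at all, so $B$ is triconnected. No two of $z,p,q$ share a face. Hence joining two of them by a path outside $B$ destroys planarity.

In $B-lr$, the nodes $l,p,q$ share a face, and exchanging $l$ and $z$ is an automorphism. So $J=B-lr+zp+zq$ is planar.

Take copies $B_1,\dots,B_d$ of $B$ that share only the node $z$. For $i<d$, add a *link* $L_i$ consisting of three parts:

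- a triangle on $q_i$ and two new nodes;
- a triangle on $p_{i+1}$ and two new nodes;
- an edge $e_i$ joining a new node of the first triangle to a new node of the second.

This is $G$. Deleting the $d$ copies of $lr$ leaves a biconnected graph. It is planar, since it is a subgraph of the graph obtained by gluing, along edges, copies of $J$ alternately with the planar graphs $L_i+zq_i+zp_{i+1}$. Thus $\operatorname{opt}_2(G)\le d$.

The graph $P=G-\{e_1,\dots,e_{d-1}\}$ is planar, because its blocks are. Suppose that $G\setminus S$ is planar and $|S|\le d-1$. In the sequence $B_1,L_1,B_2,\dots,L_{d-1},B_d$, mark each member that meets $S$. If a copy contains at least three edges of $S$, also mark the links next to it. This uses at most $|S|$ marks.

Suppose a copy $B_j$ and an adjacent link are both unmarked. The copy at the other end of the link has lost at most two edges and is connected. We obtain a path outside $B_j$ from $z$ to $p_j$ or $q_j$, contradicting planarity.

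So the marks meet all $2d-2$ consecutive pairs of the sequence. With at most $d-1$ marks, they must be exactly the links. Hence $S$ has one edge in each link and no other edges. By the same path argument, this edge must disconnect the link, so it is $e_i$. Therefore $P$ is the unique maximum planar subgraph.

Consider a planar biconnected supergraph of $P$. For each of the $2d-2$ link triangles, it has a new edge from one of the two new nodes to a node outside that triangle. If the triangle is attached to $B_j$, this edge must end in $B_j$. Otherwise it would create a path outside $B_j$ between two of $z,p_j,q_j$. So these edges are distinct, and none joins two of the $d$ components of $P-z$. That takes $d-1$ further edges. Hence $\operatorname{aug}_2(P)\ge3d-3$, while $\operatorname{sk}(G)=d-1$. □

For $k\ge4$ the second step may be infeasible. The stability property fails even when it is feasible.

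**Theorem 13.** *For $k\in\{4,5\}$ there are arbitrarily large planar graphs $G$ with $\operatorname{opt}_k(G)=O(1)$ for which $\operatorname{aug}_k(G)$ is finite and $\Omega(n)$.*

*Proof.* For large $m$ we construct planar $k$-connected graphs $T$ and $H$, and a spanning subgraph $G$ of $T$ that differs from $H$ in $O(1)$ edges. Each has $O(m)$ nodes.

*The case $k=4$.* Let $N=6m$. Take a strip of nodes $w_1,\dots,w_N$ with edges $w_iw_{i+1}$ and $w_iw_{i+2}$. Join a node $a$ to the odd nodes and a node $b$ to the even nodes. Add $ab$, $bw_1$ and $aw_N$ to obtain the planar graph $T$. Let $G$ arise by deleting $w_{6j-1}w_{6j+1}$ for $1\le j<m$. Let $H$ arise from $G$ by removing the three added edges and reading indices modulo $N$, which adds three other edges.

Delete at most three nodes from $T$. If $a$ and $b$ both survive, the rest is clearly connected. If neither survives, use that the strip is biconnected. If exactly one survives, then the rest of the strip is connected, or each of its components contains $w_1$ or $w_N$. So $T$ is 4-connected.

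Now delete at most three nodes from $H$. If $a$ and $b$ both survive, so does some edge $w_iw_{i+1}$. If neither survives, use the cycle $w_1\dots w_N$. If, say, only $b$ survives, note that each odd node $w_i$ has three paths to even nodes that share only $w_i$. These are $w_iw_{i-1}$, $w_iw_{i+1}$ and one of $w_iw_{i\pm2}w_{i\pm3}$. So $H$ is 4-connected.

*The case $k=5$.* Let $N=2m$. Take three paths $x_1\dots x_N$, $y_1\dots y_N$ and $z_1\dots z_N$. Join $y_i$ to $x_i,x_{i+1},z_i,z_{i+1}$, where these exist. This is a strip of the triangular lattice. Join $a$ to all $x_i$, join $b$ to all $z_i$, and add $ab$. Fill each of the pentagonal faces $ax_1y_1z_1b$ and $ax_Ny_Nz_Nb$ with a *cap*, an icosahedron minus one node. This gives a triangulation $T$.

Every triangle of $T$ is a face, and every 4-cycle has a chord. This holds in the lattice and in the icosahedron, and it is immediate for the cycles through $a$ or $b$ that avoid the cap interiors. A 4-cycle that meets both the interior and the exterior of a cap has a chord on the pentagon, since an interior node sees at most two nodes of the pentagon, and these are consecutive. Minimal separators of a triangulation induce chordless cycles, so $T$ is 5-connected.

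Let $G$ arise by deleting $y_{2j}y_{2j+1}$ for $1\le j<m$. To get $H$, remove $ab$ and the caps from $G$. Use the twelve freed nodes as four more columns $x_i,y_i,z_i$, joined to $a$ and $b$ as before, and close the strip cyclically.

Delete at most four nodes from $H$. Every remaining $y_i$ still reaches an $x$-node or a $z$-node, directly or through a neighboring $y$-node. If $a$ and $b$ both survive, so does some column, and the rest is connected. Otherwise, by symmetry, $b$ survives or the $z$-cycle loses at most one node. In both cases the remaining $z$-nodes lie in one component. At most three strip nodes are deleted, and $x_i$ has four paths to $z$-nodes that share only $x_i$:
$$x_iy_iz_i,\qquad x_iy_{i-1}z_{i-1},\qquad x_ix_{i+1}y_{i+1}z_{i+1},\qquad x_ix_{i-1}y_{i-2}z_{i-2}.$$
So $H$ is 5-connected.

*The lower bound.* Split $G-\{a,b\}$ into consecutive segments $S_1,\dots,S_m$. For $k=4$ each consists of six nodes. For $k=5$ each consists of two columns, with the cap interiors added to the first and last segment. Every segment is connected and is adjacent to $a$, to $b$ and to the next segment. Since $ab\in G$, a new edge between nonconsecutive segments creates a $K_5$ minor.

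On the other hand, the segments up to $S_j$ are separated from the later ones by $\{a,b,w_{6j}\}$ for $k=4$, and by $\{a,b,x_{2j+1},z_{2j+1}\}$ for $k=5$. So each $j<m$ requires a new edge between $S_j$ and $S_{j+1}$. Thus $\operatorname{aug}_k(G)\ge m-1$. □

Mutzel's experiments also include the opposite order: first augment to biconnectivity, then take a maximum planar biconnected subgraph. This order has no constant guarantee.

**Theorem 14.** *For every $n\ge16$ there is a biconnected graph $G$ on $n$ nodes with $\operatorname{opt}_2(G)\le2$ that has planar biconnected spanning subgraphs, each of which omits at least $n-14$ edges.*

*Proof.* In $K_5$ on $a,b,c,d,e$, delete $ab$ and subdivide each other edge once. Add a path $w_1\dots w_m$ with $m=n-14$. Join all its nodes to $a$ and $b$, and join $w_1$ to $c$.

A biconnected spanning subgraph keeps all edges at nodes of degree two. To be planar, it must therefore break each of the $m$ paths $aw_ib$. Deleting all edges $bw_i$ gives such a subgraph.

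Let $t$ be the node subdividing $cd$. The graph $G-t$ is planar and biconnected, since $abc$ is a face of $K_5-cd$. So replacing $td$ by $tw_1$ gives a planar biconnected graph. □

We do not know the exact worst-case ratio for $k=3$, and we do not claim that 14, or the gap bounds 4 and 6, are best possible. We have also not determined the complexity of separating the inequalities (2).
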